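\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\title{\LARGE \bf Communication Limits of Scalable Gradient Estimation
for Traffic Light Control with Transit Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the cost gradient with respect to the GREEN times of $N$ traffic lights on an artery with transit delays, over $K\ge4N$ cycles. Arrival and discharge rates vary in time, and each intersection observes its own traffic and communicates with its neighbors. We show that any estimator with worst-case root mean square error $\varepsilon\le c_0\sqrt K/N$ in every component needs $\Omega(N^2\log(\sqrt K/(N\varepsilon)))$ bits per cycle, summed over the links. An unbiased estimator that sends its messages upstream matches this bound for equally weighted point queues that form only while service is stopped, clear in bounded time, and satisfy regularity conditions on their events. In the same setting, with $K\ge N^2$ and a fixed number of bits per link and cycle, the optimal error is $\sqrt K$. It is $N\sqrt K$ if information travels only downstream, as it does in Infinitesimal Perturbation Analysis (IPA). Both rates are determined up to logarithmic factors.
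\end{abstract}

\section{Introduction}
Gradient-based Traffic Light Control (TLC) tunes GREEN times using derivatives of a congestion cost computed from observed traffic. At an isolated intersection, Infinitesimal Perturbation Analysis (IPA) \cite{cwpy} supplies these derivatives from a few timers and rate measurements \cite{fleck}. On an artery, two difficulties arise: $(i)$ a change at one light affects queues many links away, and $(ii)$ the size of this effect depends on rates measured at both locations.

IPA for two coupled intersections was studied in \cite{seatzu} and, with transit delays, in \cite{rchen}. Chen and Cassandras \cite{cc23} treat an artery with $N$ intersections by tracing only the head and tail of the flow burst released in each GREEN phase. Every intersection then contributes a fixed number of events per cycle, which is the basis of their scalability argument. The approach is extended to turns and blocking in \cite{cc24}. These works leave open how accurately the gradient can be obtained from a fixed amount of information per link and cycle, by IPA or by any other method.

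Communication lower bounds are known for distributed convex optimization \cite{tl,ak}, for the Gap-Hamming problem \cite{cr}, for correlation estimation \cite{hlps}, and for quantized inner products \cite{op}. They do not apply directly here, because the vehicles themselves carry information downstream at no charge. We know of no earlier communication lower bound for TLC gradients.

The first contribution of this paper is a worst-case lower bound for all estimators in the model of \cite{cc23}, including its queue-dependent transit delay, when discharge rates vary in time and are observed only locally. For a fixed accuracy and a long horizon, communication per cycle must grow quadratically in $N$. The second contribution is a stronger bound for \emph{forward} estimators, which pass information only downstream as in \cite{cc23}. The third is a pair of unbiased estimators that attain these bounds, up to logarithmic factors, for point queues under the assumptions of Section~\ref{sec:form}. Table~\ref{tab} gives the resulting rates. We also exhibit two intersections on which the update rules of \cite{cc23} have an error proportional to the horizon.

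Several ingredients are borrowed. That a flow perturbation leaves a bottleneck at the end of a queueing period is familiar from marginal cost analysis in traffic assignment \cite{snz,qsz}. Our upstream estimator combines this fact with reverse-mode differentiation \cite{gw} and stratified sampling. The lower bounds use the rectangle property of protocols and the hidden-index idea for one-way communication \cite{kn}, together with a covariance argument related to that of \cite{op}. The main new step is an arrangement of lights that erases the upstream rates from the traffic while keeping them in the gradient.

Section~\ref{sec:form} gives the model and defines distributed estimators. Section~\ref{sec:ipa} derives the exact gradient and the two estimators. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} discusses their scope.

\begin{table}[t]
\centering
\caption{Optimal error with $B$ bits per link over $K$ cycles, up to a factor $O(\log NK)$, for admissible point-queue instances}
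\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Budget & All estimators & Forward estimators\\ \hline
$1\le B\le K$ & $K/\sqrt B$ & $K\min\{1,N/\sqrt B\}$\\ \hline
$K\le B\le NK$ & $K^{3/2}/B$ & $K\min\{1,N/\sqrt B\}$\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:form}
We use the artery of \cite{cc23}, with intersections $n=1,\ldots,N$, no turns and no blocking. A side-road queue depends only on its own light, so its cost derivative can be computed locally. We therefore keep only the artery queues.

\textbf{Lights.} Light $n$ alternates between GREEN for a time $\theta_n^0$ and RED for a time $\theta_n^1$, starting from a given clock state. These $2N$ parameters form the vector $\Theta$. Let $u_n(t)$ be the indicator of GREEN, $h_n(t)$ the unconstrained discharge rate, and $\mu_n=u_nh_n$ the service rate.

\textbf{Flows.} The queue content $x_n$, inflow $\alpha_n$ and outflow $\beta_n$ satisfy
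\begin{equation}
\dot x_n=\alpha_n-\beta_n,\qquad
\beta_n=\begin{cases}\mu_n,&x_n>0,\\ \min\{\alpha_n,\mu_n\},&x_n=0,\end{cases}
\end{equation}
\begin{equation}\label{eq:delay}
\alpha_{n+1}(t)=\beta_n\big(t-\Delta_n+\gamma x_{n+1}(t)\big).
\end{equation}
Here $\Delta_n$ is the free transit time of link $(n,n+1)$ and $\gamma$ is the vehicle length divided by the speed. The exogenous rates $\alpha_1,h_1,\ldots,h_N$ are right-continuous step functions that do not depend on $\Theta$. Units are chosen so that they lie in $[0,1]$, and we assume $0\le\gamma<1$. The case $\gamma=0$ is that of \emph{point queues}.

\textbf{Cost.} The artery is empty at time $0$ and is observed until an integer time $K$. We call the unit of time a cycle. From now on, time at intersection $n$ is measured from $d_n=\Delta_1+\cdots+\Delta_{n-1}$. This removes $\Delta_n$ from (\ref{eq:delay}) and leaves the window $[0,T_n]$, where $T_n=\max\{K-d_n,0\}$. With equal weights, the cost of \cite{cc23} is
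\begin{equation}\label{eq:cost}
L(\Theta)=\frac1K\sum_{n=1}^N\int_0^{T_n}x_n(t)\,dt .
\end{equation}

\subsection{Admissible Instances}
A Non-empty Period (NEP) is a maximal interval $(\xi,\eta)\subset(0,T_n)$ on which $x_n>0$. The \emph{events} of intersection $n$ are its light switches, the jumps of $\alpha_n$ and $h_n$, and the endpoints of its NEPs and of its window.

An \emph{instance} specifies $\Theta$, the initial clocks, the $\Delta_n$ and the exogenous rates. Fix an integer $R\ge3$. An instance is \emph{admissible} if:
\begin{itemize}
\item[A1)] Every $\theta_n^d$ is at least $1/R$, and every NEP lasts at most $R$.
\item[A2)] Every $\beta_n$ has at most $E=RNK$ jumps.
\item[A3)] For $n\ge2$, every NEP starts at a time $\xi$ with $\mu_n(\xi)=0$.
\item[A4)] At each intersection, small changes of $\Theta$ preserve the order of events, including coincidences. No queue empties at a jump of its inflow or service rate.
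\end{itemize}
Condition A3 holds automatically when all $h_n$ equal one constant, as in the experiments of \cite{cc23}. Condition A4 is a nondegeneracy assumption of the kind usual in IPA.

\subsection{Distributed Gradient Estimation}
Every intersection knows $\Theta$, $\gamma$, all initial clocks and all $\Delta_n$, and has access to a shared random seed. Intersection $n$ observes $\alpha_n,h_n,x_n,\beta_n$ exactly. Neighbors exchange messages for any number of rounds, and computation is unrestricted. Each intersection then outputs a vector in $\mathbb R^{2N}$. The estimate $\hat g$ is the sum of these vectors, and this final summation is free. All maps involved are measurable.

A link has \emph{budget} $B$ if, once the seed and the commonly known data are fixed, the record of all messages on it takes at most $2^B$ values. The record includes the timing of messages if timing is used. An estimator is \emph{forward} if messages travel only from $n$ to $n+1$. The estimator of \cite{cc23} has this form, since event time derivatives travel with the bursts and each intersection accumulates its own cost terms.

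The \emph{error} of an estimator is
\begin{equation}
\sup\ \max_{1\le i\le2N}\Big(\EE\,\big|\hat g_i-\partial L/\partial\Theta_i\big|^2\Big)^{1/2},
\end{equation}
where the supremum is over admissible instances and $\EE$ is over the seed. We call $\hat g$ \emph{unbiased} if $\EE\hat g=\nabla L$ on every admissible instance. Deterministic rates are a special case of random ones, so our lower bounds also apply to distribution-free estimation of the gradient of the expected cost.

Throughout, $c>0$ denotes an absolute constant and $C_R$ a constant depending only on $R$. Their values may change from line to line.

\section{Infinitesimal Perturbation Analysis}\label{sec:ipa}
In this section $\gamma=0$ and the instance is admissible. Thus $\alpha_{n+1}=\beta_n$, and both ends of a link observe the same flow.

\subsection{State Derivatives}
Let $D_n(t)=\int_0^t\beta_n$ and $D_0(t)=\int_0^t\alpha_1$, so that $x_n=D_{n-1}-D_n$. Fix a parameter $\theta$ of light $i$. We denote derivatives with respect to $\theta$ by a prime and put $Y_n=-D_n'$.

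By A4, each event time solves a fixed linear equation in earlier event times and is therefore locally affine in $\Theta$. Hence $D_n$ is continuous and piecewise affine in $(t,\Theta)$, and $Y_n$ is a step function. We take it left-continuous, with $Y_n(0)=Y_n(0^+)=0$. Differentiating the continuity condition for $D_n$ at an event time $\tau$ gives
\begin{equation}\label{eq:jump}
Y_n(\tau^+)-Y_n(\tau)=\big(\beta_n(\tau^+)-\beta_n(\tau^-)\big)\tau'.
\end{equation}
In particular, \emph{$Y_n$ is constant between consecutive jumps of $\beta_n$}. There are three cases.

1) \emph{Upstream, $n<i$.} Here $Y_n=0$.

2) \emph{The perturbed light, $n=i$.} While the queue is empty, $D_i=D_{i-1}$ and $Y_i=0$. On $[\xi,\eta)$, for an NEP $(\xi,\eta)$, only light switches can have $\tau'\ne0$. By A1 there are at most $S=RK+1$ switches in all, each with $0\le\tau'\le S$. Padding with zero terms, (\ref{eq:jump}) gives
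\begin{equation}\label{eq:local}
Y_i=\sum_{s=1}^S z_s\mathbf 1_{I_s},\qquad |z_s|\le S,
\end{equation}
where $I_s=(\tau_s,\eta_s]$ runs from switch $s$ to the end of its NEP. Intersection $i$ can compute this expression by itself. Each time lies in at most $R^2+1$ of the $I_s$. Extending $Y_i$ by zero beyond $T_i$, its supremum norm and total variation satisfy
\begin{equation}\label{eq:tv}
\|Y_i\|_\infty\le C_RK,\qquad \mathrm{TV}(Y_i)\le C_RK^2.
\end{equation}

3) \emph{Downstream, $n>i$.} While the queue is empty, $Y_n=Y_{n-1}$. Inside an NEP, $\beta_n=\mu_n$, whose jumps have $\tau'=0$, so $Y_n$ is constant. At the start $\xi>0$ of an NEP, A3 gives $\beta_n(\xi^+)=0$. Either $\beta_n(\xi^-)=0$, or $\mu_n$ jumps at $\xi$ and $\xi'=0$. In both cases $Y_n$ does not jump. By A4 the queue is empty just before $\xi$, so $Y_n=Y_{n-1}(\xi)$ on the NEP. This also holds when $\xi=0$.

Define $\pi_n(t)=\xi$ if $t\in(\xi,\eta]$ for an NEP of queue $n$, and $\pi_n(t)=t$ for all other $t\in[0,K]$. This map is nondecreasing, and case 3) reads
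\begin{equation}\label{eq:prop}
Y_n=Y_{n-1}\circ\pi_n\quad\text{on }[0,T_n],\qquad n>i.
\end{equation}

\subsection{Cost Derivatives}
For $t\in(0,K]$, let $\nu(t)=\max\{n:t\le T_n\}$. The sum in (\ref{eq:cost}) telescopes to $\int_0^K(D_0(t)-D_{\nu(t)}(t))\,dt$. With $\psi_i=\pi_{i+1}\circ\cdots\circ\pi_N$, equation (\ref{eq:prop}) yields
\begin{equation}\label{eq:grad}
L'=\frac1K\int_0^KY_{\nu(t)}(t)\,dt=\frac1K\int_0^KY_i(\psi_i(t))\,dt.
\end{equation}
The downstream artery thus enters only through the monotone map $\psi_i$.

\textbf{Example.} Tracing the head and tail of each burst does not reproduce (\ref{eq:grad}). Take $N=2$, $\Delta_1=1$, $\alpha_1=1/5$ and $h_1=h_2=1$. Modulo $1$, let light 1 be RED on $[\frac14,\frac34)$ and light 2 on $[\frac3{16},\frac{13}{16})$. The NEPs are $(\frac14,\frac78)$ and $(\frac3{16},\frac{31}{32})$. A small change of $\theta_1^0$ alters neither $D_2$ nor the integral of $x_1$ over a cycle, so $\partial L/\partial\theta_1^0=0$.

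In the $k$th cycle, both switches of light 1 have $\tau'=k$. The rules of \cite[Sec.~III]{cc23} correctly give a total of zero at queue 1. At queue 2 they give $x_2'=k/5$ on $(\frac14,\frac34)$ and $x_2'=-4k/5$ on $(\frac34,\frac{31}{32})$, because they make no update when the inflow drops from $1$ to $1/5$ at time $\frac78$. The integral is $-3k/40$. Summing over $k\le K-1$ and dividing by $K$ gives the estimate $-3(K-1)/80$.

\subsection{Backward Perturbation Propagation}
Split $(0,K]$ into $b$ equal strata, and use the seed to draw independent uniform points $\sigma_1,\ldots,\sigma_b$, one in each. Marker $j$ is created at intersection $\nu(\sigma_j)$ with position $\sigma_j$. When intersection $n$ holds a marker at position $t$, it does the following.
\begin{itemize}
\item[1)] For each of its own two parameters, it adds $Y_n(t)/b$, computed from (\ref{eq:local}), to its output.
\item[2)] If $n>1$, it sends upstream the number of jumps of $\beta_{n-1}$ in $(0,\pi_n(t))$. This identifies an interval of constant $\beta_{n-1}$, and intersection $n-1$ places the marker at its midpoint.
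\end{itemize}
Markers are interchangeable, so only the multiset of these numbers is sent. It takes at most $\binom{E+b}{b}$ values.

By (\ref{eq:prop}) and the remark after (\ref{eq:jump}), step 2) preserves the value of $Y$ at the marker for every upstream parameter. The estimate of $L'$ is therefore $b^{-1}\sum_jF(\sigma_j)$ with $F=Y_i\circ\psi_i$, and it is unbiased by (\ref{eq:grad}).

Let $o_j$ be the oscillation of $F$ on stratum $j$. Then $o_j\le2\|Y_i\|_\infty$, and $\sum_jo_j\le\mathrm{TV}(Y_i)$ because $\psi_i$ is monotone. The variance is at most
\[
\frac1{4b^2}\sum_jo_j^2\le\min\Big\{\frac{\|Y_i\|_\infty^2}{b},\frac{\|Y_i\|_\infty\mathrm{TV}(Y_i)}{2b^2}\Big\}.
\]
Together with (\ref{eq:tv}), this proves the following result, whose error bound does not involve $N$.

\begin{theorem}\label{th:back}
Let $\gamma=0$. For every integer $b\ge1$ there is an unbiased estimator for admissible instances with budget $\log_2\binom{E+b}{b}$ on every link and error at most $C_R\min\{K/\sqrt b,\,K^{3/2}/b\}$.
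\end{theorem}

\subsection{Forward Perturbation Propagation}
By (\ref{eq:local}) and (\ref{eq:grad}), $L'=K^{-1}\sum_sz_sw_s$, where $w_s$ is the length of $\psi_i^{-1}(I_s)$. Each $\pi_n$ moves points by at most $R$, so $w_s\le RN$. Also $\sum_sw_s\le(R^2+1)K$.

Intersection $i$ draws $s$ uniformly and rounds $z_s$ at random to $\hat z_s\in\{0,S\operatorname{sgn}z_s\}$ with mean $z_s$. Then $S\hat z_sw_s/K$ has mean $L'$ and second moment at most
\[
S^3K^{-2}\sum_sw_s^2\le C_RNK^2.
\]
To evaluate it when $\hat z_s\ne0$, put $I^{(i)}=I_s$ and $I^{(n)}=\pi_n^{-1}(I^{(n-1)})\cap(0,T_n]$. With $T_{N+1}=0$,
\[
w_s=\sum_{n\ge i}\big|I^{(n)}\cap(T_{n+1},T_n]\big|.
\]
Intersection $n$ outputs its own term, multiplied by $S\hat z_s/K$. It sends $\hat z_s$ and the interval $I^{(n)}\cap(0,T_{n+1}]$ downstream.

The endpoints of a nonempty $I^{(n)}$ are jumps of $\beta_n$ or equal $T_n$. To see this, note that $\beta_n$ jumps whenever queue $n$ empties, by A4. For $n=i$ the claim follows from this and from $z_s\neq0$. For $n>i$, an endpoint in $[\xi,\eta)$, for an NEP $(\xi,\eta)$, is moved to $\eta$. Any other jump of $\beta_{n-1}$ meets an empty queue and is also a jump of $\beta_n$.

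Each message therefore takes at most $3(E+2)^2$ values. Averaging $q$ independent samples for each parameter gives the second estimator.

\begin{theorem}\label{th:fwd}
Let $\gamma=0$. For every integer $q\ge1$ there is an unbiased forward estimator for admissible instances with budget $2Nq\log_2(3(E+2)^2)$ on every link and error at most $C_RK\sqrt{N/q}$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
We now allow any $\gamma\in[0,1)$ and assume $N\ge16$ and $K\ge4N$. A link $(n,n+1)$ with $N/3\le n\le2N/3$ is called a \emph{middle link}.

\subsection{Estimating a Bilinear Form}
We write $\HH$ for differential entropy in bits and use standard facts from \cite{ct}. Entropy is subadditive and obeys the chain rule. Conditioning on a variable with at most $2^B$ values lowers it by at most $B$. A bounded random vector $a\in\mathbb R^Q$ with a density and covariance $\Sigma_a$ satisfies
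\begin{equation}\label{eq:maxent}
(\det\Sigma_a)^{1/Q}\ge2^{2\HH(a)/Q}/(2\pi e).
\end{equation}

\begin{lemma}\label{lem}
Let $U,V$ be independent, and let $a=a(U)$ and $y=y(V)$ be bounded vectors in $\mathbb R^Q$. If $\kappa_1,\ldots,\kappa_Q\ge\kappa>0$, then for all functions $f_1,f_2$,
\begin{multline*}
\EE\Big(\sum_q\kappa_qa_qy_q-f_1(U)-f_2(V)\Big)^2\\
\ge\kappa^2Q\,(\det\Sigma_a\det\Sigma_y)^{1/Q}.
\end{multline*}
\end{lemma}

\emph{Proof.} Suppose the left side is finite. By independence, $f_1(U)$ and $f_2(V)$ are then square integrable. Let $\Lambda=\mathrm{diag}(\kappa_q)$ and $Z=(a-\EE a)^\top\Lambda(y-\EE y)$. The expression being squared is $Z$ plus a function of $U$ plus a function of $V$. Since $\EE[Z|U]=\EE[Z|V]=0$, its mean square is at least $\EE Z^2=\mathrm{tr}(\Sigma_a\Lambda\Sigma_y\Lambda)$. This product of two positive semidefinite matrices has nonnegative eigenvalues, and the inequality of arithmetic and geometric means gives the claim. \hfill$\blacksquare$

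\subsection{Flow Burst Construction}\label{sec:constr}
Set all $\theta_n^d=1/2$ and all $\Delta_n=1$. Discharge rates equal $1$ unless stated otherwise, and the initial clocks are chosen to give the timings below. Let $K_0=\lfloor K/4\rfloor\ge K/8$. Fix an integer $1\le M\le N/8$ and a number $0<\delta\le1/(16M)$, and put $m=\delta/8$.

We first record the effect of $\gamma$. At an intersection $n\ge2$, the quantity $s=t+\gamma x_n(t)$ is strictly increasing, since $\dot x_n\ge-1$. While $\mu_n=0$, (\ref{eq:delay}) gives
\begin{equation}\label{eq:phi}
dx_n/ds=\phi(\beta_{n-1}(s)),\qquad \phi(z)=z/(1+\gamma z).
\end{equation}
Since $s=t$ at both ends of a completed NEP, it absorbs exactly the part of $\beta_{n-1}$ between these ends. Put $\rho=\phi(1)>1/2$.

\textbf{Arrivals.} Traffic arrives in \emph{waves}, indexed by some of the integers $k\in(K_0,2K_0]$. In describing wave $k$ we measure time from $k$. The wave has $M$ pulses. Pulse $j$ is centered at $-(2j-1)\delta$ and has a level $a\in[\frac18,\frac38]$. We set $\alpha_1=\phi^{-1}(a)$ within distance $\delta/4$ of the center, and $\alpha_1=\phi^{-1}(\frac12-a)$ at distances between $\delta/4$ and $\delta/2$. Both rates are below $1$. Outside the pulses, $\alpha_1=0$. Whatever the level, $\phi(\alpha_1)$ integrates to $m$ over each half of a pulse. Light 1 is GREEN on $[-\frac14,\frac14)$ and lets all pulses pass.

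\textbf{Cutters.} The next $2M$ lights are called cutters. Cutter $n$ is RED on $[-n\delta,\frac12-n\delta)$. Cutter $2j-1$ stops the later half of pulse $j$, and cutter $2j$ stops the earlier half. By (\ref{eq:phi}), cutter $n$ accumulates mass $m$. It releases this mass at rate $1$ on
\begin{equation}
\big[\tfrac12-n\delta,\ \tfrac12-n\delta+m\big),
\end{equation}
and we call the resulting burst \emph{slice} $n$. Cutter $n$ stops nothing else: the remaining pulses pass before its RED starts, and slices $n'<n$ arrive in GREEN after its queue has emptied.

\textbf{Relays.} The subsequent lights, except for at most $N/4$ at the end of the artery, are GREEN on $[\frac14,\frac34)$. All slices lie in $[\frac38,\frac12)$ and pass these lights without stopping. Since $2M+1\le N/3$, every middle link carries exactly these slices. Hence \emph{the observations downstream of a middle link do not depend on the pulse levels}.

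The gradient does depend on them. Let $\vartheta_j$ be the GREEN time $\theta^0$ of cutter $n=2j-1$. Its two switches in wave $k$ have a common derivative $\tau_k'\ge k>K/4$ with respect to $\vartheta_j$. Increasing $\vartheta_j$ by a small $\epsilon$ delays the start of slice $n$ by $\tau_k'\epsilon$ and changes the masses of slices $n$ and $n+1$ to
\begin{equation}\label{eq:mass}
m-a\tau_k'\epsilon\qquad\text{and}\qquad m+a\tau_k'\epsilon,
\end{equation}
where $a$ is the level of pulse $j$ in wave $k$. The slices are otherwise unchanged.

\subsection{Arbitrary Estimators}
\begin{theorem}\label{th:low}
Let $0\le\gamma<1$, $N\ge16$ and $K\ge4N$. If some middle link has budget $B\ge1$, the error of any estimator over admissible instances is at least
\[
\begin{cases}
c\min\{K/\sqrt B,\ K^{3/2}/B\},&B\le NK,\\[2pt]
c\,(\sqrt K/N)\,2^{-128B/(NK)},&B\ge NK.
\end{cases}
\]
\end{theorem}

\emph{Proof.} 1) \emph{The instances.} Take $\delta=1/(16M)$ and call the last $2M$ lights probes. Probe $n$ is RED on
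\[
\big[\tfrac12-n\delta-\tfrac\delta4,\ 1-n\delta-\tfrac\delta4\big).
\]
At times within $\delta/2$ of $1-n\delta$, its discharge rate is $1/y$, where $y\in[1,2]$ may depend on $n$ and on the wave. For even $n$ we take $y=1$.

By induction, probe $n$ stops only slice $n$. Slices $n'>n$ pass before its RED starts. Its queue reaches $\rho m$ and empties within $\rho my\le\delta/4$ of the start of GREEN. Slices $n'<n$, already delayed by earlier probes, arrive in GREEN no sooner than $1-n\delta+3\delta/4$. By then the queue is empty and the discharge rate is again $1$.

Every NEP starts in RED and lasts less than $1$. Each outflow has at most $4M+1$ jumps per wave. The strict separations above give A4, since the only simultaneous events are an NEP start and its cause. All traffic has left by time $2K_0+1<T_N$. Thus the instances are admissible and no NEP is cut off.

2) \emph{The gradient.} Suppose a slice of mass $\tilde m$ reaches its probe a time $t_0$ before GREEN. The integral of the probe queue is
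\begin{equation}\label{eq:probe}
\rho\tilde mt_0+\rho^2\tilde m^2(y-1)/2,
\end{equation}
and no other part of the cost involves $y$.

Fix an integer $1\le Q\le K_0$, and use $Q$ blocks of $\lfloor K_0/Q\rfloor$ waves each. Throughout block $q$, let pulse $j$ have level $a_{jq}$ and let probe $2j-1$ have the value $y_{jq}$. By (\ref{eq:mass}) and (\ref{eq:probe}), for some function $f_j$,
\begin{equation}\label{eq:bil}
\frac{\partial L}{\partial\vartheta_j}=f_j(a)-\sum_{q=1}^Q\kappa_{jq}a_{jq}y_{jq},
\end{equation}
where, since $m=1/(128M)$,
\[
\kappa_{jq}=\frac{\rho^2m}{K}\sum_{k\in\text{block }q}\tau_k'\ \ge\ \kappa:=\frac{cK}{MQ}.
\]

3) \emph{The information bound.} Draw all $a_{jq}$ and $y_{jq}$ independently and uniformly from $[\frac18,\frac38]$ and $[1,2]$, so that $\HH(a,y)=-2MQ$. Fix the seed and let $\Pi$ be the record on the given middle link.

Upstream observations depend only on $a$, and downstream observations only on $y$. Each side's messages are determined by its observations and the messages it has received. The inputs that produce a given record therefore form a product set. Conditionally on $\Pi$, the arrays $a$ and $y$ are independent, and $\hat g$ is a function of $a$ plus a function of $y$.

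Write $a_j=(a_{jq})_q$ and $y_j=(y_{jq})_q$. By subadditivity,
\[
\frac1M\sum_j\big[\HH(a_j|\Pi)+\HH(y_j|\Pi)\big]\ge-2Q-\frac BM.
\]
Apply Lemma~\ref{lem} and (\ref{eq:maxent}) to (\ref{eq:bil}), conditionally on $\Pi$. Averaging over $\Pi$ and $j$ with Jensen's inequality shows that the mean square error is at least $c\kappa^2Q\,4^{-B/(MQ)}$. This holds for every seed, and a supremum is at least an average. Hence the error is at least
\begin{equation}\label{eq:master}
\frac{cK}{M\sqrt Q}\,2^{-B/(MQ)}.
\end{equation}

4) \emph{The parameters.} Take
\[
Q=\min\{\lceil B\rceil,K_0\},\quad M=\min\{\lceil B/K\rceil,\lfloor N/8\rfloor\}.
\]
If $B\le K$, then $M=1$ and $B/8\le Q\le2B$. If $K\le B\le NK$, then $Q=K_0$ and $B/(16K)\le M\le2B/K$. If $B\ge NK$, then $MQ\ge NK/128$, $M\le N$ and $Q\le K$. In each case (\ref{eq:master}) gives the stated bound. \hfill$\blacksquare$

\subsection{Forward Estimators}
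A forward estimator must choose which pulse levels to report without knowing which ones matter downstream. We exploit this by hiding both the pulse and the wave that matter.

\begin{theorem}\label{th:lowfwd}
Let $N\ge16$ and $K\ge4N$. Suppose a forward estimator has budget $B\in[1,NK]$ on some middle link. Its error over admissible instances is at least $cK\min\{1,N/\sqrt B\}$ if $\gamma=0$, and at least $cK\min\{1,\sqrt{N/B}\}$ if $0<\gamma<1$.
\end{theorem}

\emph{Proof.} 1) \emph{The instances.} Let $W=\lfloor N/4\rfloor$ if $\gamma=0$, and $W=1$ otherwise. In Section~\ref{sec:constr}, take $M=\lfloor N/8\rfloor$ and $\delta=1/(16MW)$. Use
\[
P=\lfloor K_0/(2W)\rfloor\ge K/(32W)
\]
groups of waves. Group $p=0,\ldots,P-1$ consists of the waves $K_0+2Wp+r$ with $1\le r\le W$. Its slices have total mass $2MWm=1/64$.

The last $W$ lights, called holders, are timed like relays. Fix a pair $(j,r)$ and put $n=2j-1$. Each group is either \emph{free}, in which case the holders keep $h=1$, or \emph{held}. In a held group, measure time from the index of its $r$th wave. Holder 1 has $h=0$ on $[\frac12-n\delta-\frac\delta4,\frac58)$. Holder $w\ge2$ has $h=0$ on $[w-2+\frac9{16},\,w-1+\frac58)$.

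Holder 1 stops slices $1,\ldots,n$ of the $r$th wave and lets slice $n+1$ pass. Holder $w\ge2$ stops the burst released by holder $w-1$, together with wave $r+w-1$ of the group if there is one. Each holder $w$ releases its queue at time $w-1+\frac58$, in GREEN, and empties within $1/64$. All of this ends before the next group arrives, and no other traffic is stopped. The holders' NEPs start at zero service rate and last less than $2$. Conditions A2 and A4 hold as before, so the instances are admissible.

2) \emph{The gradient.} For a held group, let $\Gamma$ be the derivative of the holders' total queue integral with respect to the mass of slice $n$ in the $r$th wave. It does not depend on the pulse levels. We claim that $\Gamma\ge W/16$.

If $\gamma=0$, an added mass $\epsilon$ never lowers the holders' total content and raises it by $\epsilon$ on $[\frac12,W-1+\frac58]$. If $\gamma>0$, there is a single holder. The added mass makes the later slices join its queue earlier, so again the content never decreases. It rises by $\rho\epsilon$ on $[\frac12,\frac58]$. This proves the claim.

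Fix an integer $1\le Q\le P$. Form $Q$ blocks of $\lfloor P/Q\rfloor$ groups each and discard the other groups. Throughout block $q$, let pulse $j'$ of the $r'$th wave of each group have level $a_{j'r'q}$. Let $y_q=1$ if the groups of block $q$ are held, and $y_q=0$ if they are free. By (\ref{eq:mass}),
\begin{equation}\label{eq:bil2}
\frac{\partial L}{\partial\vartheta_j}=f_j(a)-\sum_q\kappa_qa_{jrq}y_q+\sum_qy_q\ell_q.
\end{equation}
Here $\kappa_q$ is $K^{-1}$ times the sum of $\Gamma\tau_k'$ over the $r$th waves of block $q$, so $\kappa_q\ge\kappa:=cK/Q$. The term $\ell_q$ collects the shifts of slice starts and the mass changes in later waves. It depends on the levels only through $a_{j,>r}=(a_{jr'q})_{r'>r,\,q\le Q}$.

3) \emph{The information bound.} Draw the levels, the $y_q$ and the pair $(j,r)$ independently and uniformly, and fix the seed. Since the estimator is forward, the record $\Pi$ depends only on $a$. With $a_{jr}=(a_{jrq})_q$, the chain rule and subadditivity give
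\[
\frac1{MW}\sum_{j,r}\HH(a_{jr}\,|\,a_{j,>r},\Pi)\ge-2Q-\frac B{MW}.
\]
Condition on $j,r,\Pi$ and $a_{j,>r}$. Then $y$ is still independent of $a$ and has covariance $I/4$. The last sum in (\ref{eq:bil2}) is a function of $y$, and $\hat g$ is a function of $a$ plus a function of $y$. Lemma~\ref{lem}, (\ref{eq:maxent}) and Jensen's inequality show, as before, that the error is at least
\[
cKQ^{-1/2}\,2^{-B/(MWQ)}.
\]
Take $Q=\min\{P,\lceil B/(NW)\rceil\}$. Since $B\le NK$, we have $Q\ge B/(32NW)$, so $B/(MWQ)\le512$. Also $Q\le\max\{1,2B/(NW)\}$. The error is therefore at least $cK\min\{1,\sqrt{NW/B}\}$. \hfill$\blacksquare$

\subsection{TLC Scalability}
\begin{corollary}
Let $\gamma=0$, $N\ge16$ and $K\ge4N$, and consider admissible instances with $R$ fixed.

(a) With budget $B\in[1,NK]$ on every link, the optimal errors are those of Table~\ref{tab}, up to a factor $O(\log NK)$.

(b) There is an absolute constant $c_0>0$ such that, for $0<\varepsilon\le c_0\sqrt K/N$, the least sum of link budgets that achieves error $\varepsilon$ is within a constant factor of
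\begin{equation}\label{eq:final}
N^2K\log\big(\sqrt K/(N\varepsilon)\big).
\end{equation}
The lower bound in (b) holds for every $\gamma\in[0,1)$.
\end{corollary}

\emph{Proof.} (a) The lower bounds are Theorems~\ref{th:low} and~\ref{th:lowfwd}. For the upper bounds, take the largest $b$ in Theorem~\ref{th:back} and the largest $q$ in Theorem~\ref{th:fwd} that fit the budget, using $\binom{E+b}{b}\le(E+1)^b$. The estimate $\hat g=0$, whose error is at most $C_RK$ by (\ref{eq:tv}) and (\ref{eq:grad}), covers the remaining cases.

(b) Put $X=\sqrt K/(N\varepsilon)\ge1/c_0$. For $B\le NK$, the bound of Theorem~\ref{th:low} is at least $c\sqrt K/N$, which exceeds $\varepsilon$ when $c_0$ is small. Every middle link thus has $B>NK$, and the same theorem gives $B\ge(NK/128)\log_2(cX)$. There are at least $\lfloor N/3\rfloor$ middle links, and $\log(cX)\ge\frac12\log X$ for small $c_0$. Conversely, take $b=\lceil C_RK^{3/2}/\varepsilon\rceil$ in Theorem~\ref{th:back}. The budget of each link is at most $E\log_2(e(1+b/E))=O(NK\log X)$. \hfill$\blacksquare$

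\section{Conclusion and Future Work}\label{sec:conc}
We have determined, for admissible point-queue arteries, how the accuracy of a distributed TLC gradient depends on communication. A fixed accuracy over a long horizon requires a number of bits per cycle that is quadratic in $N$, with the logarithmic factor in (\ref{eq:final}). With a fixed number of bits per link and cycle and $K\ge N^2$, sending information upstream improves on every forward estimator by a factor $N$, up to logarithms.

These are worst-case statements about communication between neighbors. They do not bound the running time of one processor that holds all the data. They also require discharge rates that are not known in advance, since otherwise the first intersection could simulate the whole artery. Open problems include (a) removing the logarithmic gaps in Table~\ref{tab}, (b) finding matching estimators when $\gamma>0$ or A3 fails, and (c) treating unequal weights and the turning flows of \cite{cc24}.

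\end{document}
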